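# Lower Bounds for Splitting Methods on Tree-Structured Monotone Affine Variational Inequalities, with Applications to Stochastic Programming and Optimal Control

Claude

*Autonomous unpublished manuscript*

**This article bounds from below the number of iterations that splitting and decomposition methods need on monotone affine variational inequalities whose blocks are coupled along a binary tree with $T$ levels, as in multistage stochastic programming. The methods considered learn about a block only by solving subproblems over it. Each iteration solves one subproblem per block, in parallel, and any computation is allowed between iterations. We show that every deterministic method of this kind needs $\exp(\Omega(T^{1/3}))$ iterations to reach accuracy $2^{-T}$, even if neighboring blocks share only 13 variables and each block is a projection of a polytope with $O(T^{1/3})$ inequalities. Randomized methods need $T^{\Omega(s)}$ iterations when neighboring blocks share $s$ variables, for each sufficiently large fixed $s$. It follows that on block-tridiagonal problems, no such method has an iteration count polynomial in the block size, the logarithm of the horizon, and the number of digits of accuracy.**

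*Subject classifications:* Programming: complementarity, stochastic.
*Other key words:* Operator splitting, parallel computing, oracle complexity.

A *monotone affine variational inequality* $\mathrm{avi}(M,q,\mathcal B)$ asks for a vector $\xi$ with

$$0\in M\xi+q+N_{\mathcal B}(\xi),\tag{1}$$

where $M$ is positive semidefinite, possibly asymmetric, and $N_{\mathcal B}$ is the normal cone operator of a closed convex set. In dynamic optimization, $\mathcal B$ is a product of many small polyhedra, which $M$ couples along a path or a scenario tree.

Without inequalities, cyclic reduction and its relatives solve such a system in a number of parallel steps logarithmic in the number of blocks. Eckstein and Ferris [9] pointed out that inequalities obstruct this elimination, and used splitting instead. Each of their iterations solves one small variational inequality per block and then one structured linear system. They applied the method to optimal control and proposed stochastic programming as the next application. Progressive hedging [15], nested decomposition [4] and recent parallel-in-time solvers [18] likewise alternate local subproblems with coordination.

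A single iteration of such a method is fast, so its parallel efficiency depends on how many iterations are needed. Suppose the tree has $T$ levels and neighboring blocks share $s$ variables. Can some choice of metrics, relaxation factors, cutting planes or acceleration steps reach accuracy $\epsilon$ in a number of iterations polynomial in $T$, $s$ and $\log(1/\epsilon)$? Two special cases are encouraging. Cutting-plane methods achieve such a bound if the tree does not branch, and also for two-stage problems with any number of scenarios.

We show that the answer in general is negative for every method that accesses the blocks only through subproblems.

- With $s=13$ and $\epsilon=2^{-T}$, deterministic methods need $\exp(\Omega(T^{1/3}))$ iterations (Proposition 5).
- Randomized methods need $T^{\Omega(s)}$ iterations for each large fixed $s$ (Proposition 7). Thus they admit no bound $f(s)\,\mathrm{poly}(T,\log(1/\epsilon))$, whatever the function $f$.

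Neither result uses a complexity-theoretic assumption or restricts the form of the coordination step.

The closest earlier results for multistage problems are those of Lan [11] and of Zhang and Sun [19]. Their iteration bounds for dual dynamic programming grow like a power of $1/\epsilon$ whose exponent is proportional to the state dimension. The lower bounds in [19] concern that particular family of algorithms. Algorithm-independent bounds such as [1, 12, 13, 17] use components whose dimension is at least the number of iterations excluded. The round lower bounds for planar linear programming in [2] use data whose length grows with the number of rounds. Here the block dimension is fixed, and the number of iterations is superpolynomial in the depth, in the number of digits, and in the size of any one block's data.

On the positive side, a nearly linear *total* number of oracle calls suffices for decomposable convex problems [7], but that result does not bound the number of parallel rounds. Fast algorithms for structured linear programs with explicitly given data appear in [6, 8].

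Our proofs borrow the resisting oracle of [13] and the principle of pointer chasing [14]. The recursion resembles that of the diamond graphs used in [5], and the idea of restoring a degraded signal by redundancy goes back to von Neumann [16]. The new ingredient is a way to perform that restoration with convex constraints in fixed dimension, without revealing the signal.

Section 1 describes the problems and methods. Sections 2 and 3 treat deterministic and randomized methods. Section 4 gives the applications, and Section 5 concludes.

## 1. Tree-Structured Problems and Splitting Methods

### 1.1 The Problems

Consider a rooted tree with at most $T$ levels, in which each node has at most two children. Each edge carries a vector of at most $s$ variables. Let $x$ collect all these vectors, and let $x_v$ collect those on the edges incident to node $v$. Each node has a nonempty polytope $\mathcal B_v$ in the unit cube of the appropriate space. The *tree problem* is to find $x$ with

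$$x_v\in\mathcal B_v\qquad\forall v.\tag{2}$$

All our problems are feasible. We call $x$ an *$\epsilon$-solution* if

$$V(x)\doteq\sum_v \operatorname{dist}(x_v,\mathcal B_v)\le\epsilon .$$

To put (2) in the form (1), give each node its own copy of $x_v$, and let $E$ be the matrix of the equations identifying the two copies of each edge vector. Take

$$M=\begin{bmatrix}0&E^{\top}\\-E&0\end{bmatrix},\qquad q=0,$$

and let $\mathcal B$ be the product of the $\mathcal B_v$ with a space of free multipliers. If the tree is a path, $M$ is block tridiagonal after reordering.

### 1.2 The Methods

An *evaluation* at node $v$ consists of submitting a set $\mathcal S$ of pairs $(\xi,y)$ and receiving a pair in $\mathcal S$ with $\xi\in\mathcal B_v$ and $y\in N_{\mathcal B_v}(\xi)$. The set $\mathcal S$ must contain such a pair whatever the polytope may be. If it contains several, the method must succeed whichever is returned.

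For example, let $H$ be any positive definite matrix and $\mathcal S=\{(\xi,y)\mid H\xi+g+y=0\}$. The evaluation then solves $\mathrm{avi}(H,g,\mathcal B_v)$. This is the local step of [9], and it includes projection in any metric. Taking $\mathcal S=\{(\xi,y)\mid -y\in\partial\phi(\xi)\}$ minimizes an arbitrary finite convex function $\phi$ over $\mathcal B_v$ and returns a multiplier.

A *round* is a batch of evaluations submitted together. An *iteration* is a round with at most one evaluation per node. Between rounds, a method may perform unlimited computation on all the answers so far.

In our hard problems only the polytopes at the leaves are unknown. The method may be given all the others in advance.

### 1.3 Estimates and Their Weights

We will derive inequalities for feasible points by adding relations $f_v(x_v)\ge0$, where each $f_v$ is affine and nonnegative on $\mathcal B_v$. We call the result an *estimate*. Its *weight* is the largest Lipschitz constant of the $f_v$. An arbitrary $x$ violates an estimate of weight $\Gamma$ by at most $\Gamma V(x)$.

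When estimates are added, their weights at worst add. If they involve disjoint sets of nodes, the weight of the sum is the largest of the weights.

It is convenient to build polytopes with coordinates in $[0,\rho^2]$, for an integer $\rho$, and to rescale them to the unit cube at the end. Rescaling multiplies weights by $\rho^2$.

## 2. A Lower Bound for Deterministic Methods

### 2.1 Keys and Locks

Fix an integer $\rho\ge2$. A *key* of length $d$ is an element $a$ of $\{0,\dots,\rho-1\}^d$. Put

$$\gamma(a)\doteq(1,a_1,a_1^2,\dots,a_d,a_d^2),$$

and let $K$ be the convex cone generated by these vectors. We call its elements *key vectors*. The *mass* $m(z)$ of a vector $z$ is its first coordinate. The *error* $e_a$ is the linear function determined by

$$e_a(\gamma(c))=\|a-c\|^2 .$$

With $D\doteq d\rho^2$, we have

$$0\le e_a\le Dm,\qquad e_a+e_{a'}\ge m\quad(a\ne a')\qquad\text{on }K.\tag{3}$$

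A *lock* is a leaf whose edge carries an input key vector $z$ and an output key vector $z'$. Output keys have length $d$, while input keys may be longer. The polytope $\mathcal L_0$ of a *dead* lock is the convex hull of the origin and all points

$$\big(\tfrac12\gamma(c)+\tfrac12\gamma(c'),\ \gamma(b)\big),\qquad\|c-c'\|=1,\quad b\text{ arbitrary}.\tag{4}$$

A lock that is *live from $a$ to $b$* has the polytope

$$\mathcal L_{ab}\doteq\operatorname{conv}\big(\mathcal L_0\cup\{(\gamma(a),\gamma(b))\}\big).$$

**Lemma 1.**

1. *On $\mathcal L_0$ we have $m(z)\le2e_a(z)$ for every key $a$. On $\mathcal L_{ab}$ we have $e_b(z')\le2De_a(z)$.*
2. *Let $y\in N_{\mathcal L_0}(\xi)$. There are sets $P_i$, each with at most two elements, such that $y\in N_{\mathcal L_{ab}}(\xi)$ for every $b$ and every $a\notin\prod_iP_i$.*

*Proof.* At each point (4), we have $m(z)=1$, $e_a(z)\ge\frac12$ and $e_b(z')\le D$. At $(\gamma(a),\gamma(b))$ both errors vanish. This gives Statement 1.

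For Statement 2, put $g(a)=\max_b\langle y,(\gamma(a),\gamma(b))-\xi\rangle$. The normality condition at the points (4) says that $g(c)+g(c')\le0$ whenever $\|c-c'\|=1$. If $y\notin N_{\mathcal L_{ab}}(\xi)$, then $g(a)>0$, so $g$ is negative at every neighbor of $a$.

Now $g$ is a sum of univariate polynomials of degree at most two. Hence $a_i$ is a strict local maximizer of the $i$th polynomial on $\{0,\dots,\rho-1\}$, and there are at most two such points. ■

For every possible evaluation at a lock, fix an answer that is valid for $\mathcal L_0$, and call it the *dead answer*. We say that the evaluation *tests* the keys in the corresponding set $\prod_iP_i$. The dead answer is valid for any live lock whose input key is not tested.

Placing $R$ locks in series suggests a problem needing $R$ rounds, because each key must be learned from the preceding lock. However, each lock can multiply the error by a factor of order $D$. Such a problem is therefore hard only if more than $R$ digits of accuracy are demanded. We need to undo this growth.

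### 2.2 Distributors

For the rest of Section 2, let $n\ge3$ and

$$d=1,\qquad\rho=Q\doteq2^n,\qquad w\doteq Q^6,\qquad p\doteq Q^7 .$$

For $\beta\in\{0,1\}$, let $A_\beta$ be the linear map with $A_\beta\gamma(c)=\gamma(2c+\beta)$ for all integers $c$.

A *distributor* is a subtree that divides a pair $(z,z')$ among many *outlets*. Its top edge carries $(z,z')$. Each of its internal edges carries the 13 variables $(z,z',u^0,u^1,\kappa)$. Every node requires, on each of its edges, that the key vectors $z,z',u^0,u^1$ lie in $K$ and have mass at most one, that $m(z)=m(z')$, and that $0\le\kappa\le1$. The distributor is assembled from four kinds of parts.

- The *entry node* passes $(z,z')$ down unchanged and requires $u^0+u^1=m(z)\gamma(0)$ on its lower edge.
- A *fan of type $\beta$* is a complete binary tree with $p$ exit edges. At each of its nodes, $(z,z',u^0,u^1)$ on the upper edge is the sum of the values on the lower edges. The top node sets $\kappa$ on its lower edges equal to $m(u^\beta)/w$, computed on its upper edge. The other nodes pass $\kappa$ down unchanged. The bottom nodes require $m(u^\beta)\le\kappa$ on every exit.
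- A *write node* passes $(z,z')$ down unchanged. It requires $u^0+u^1$ on its lower edge to equal $A_0u^0+A_1u^1$ on its upper edge.
- An *outlet* is a node requiring $z=A_0u^0+A_1u^1$ on its upper edge. We denote the pair received by outlet $i$ by $(z^i,z'^i)$.

Below the entry node come $n$ *stages*. A stage starts with a fan of type 0. Each exit of that fan leads to a fan of type 1. Each exit of those fans leads to a write node, which starts its own copy of the next stage. In stage $n$, outlets replace the write nodes. Clearly

$$z=\sum_iz^i,\qquad z'=\sum_iz'^i .\tag{5}$$

Thus mass spells out a key one binary digit at a time. Mass choosing the digit $\beta$ must spread over at least $w$ exits of the fan of type $\beta$, but may stay together in the other fan.

Let $a$ have binary digits $\beta_1,\dots,\beta_n$, the most significant first. A *selection for $a$* is made from the top down. In stage $j$, keep $w$ exits of each fan of type $\beta_j$ that is reached, and one exit of each fan of type $1-\beta_j$ that is reached. Let $S$ be the set of outlets reached. These outlets, and the edges on the paths to them, are called *selected*.

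**Lemma 2.** *Let $S$ be a selection for $a$.*

1. *For every key $b$ and $\lambda\in[0,1]$, the constraints of the distributor can be met with $(z,z')=\lambda(\gamma(a),\gamma(b))$, each selected outlet receiving $w^{-n}(z,z')$ and each other outlet receiving zero.*
2. *The estimate*
$$\sum_{i\in S}e_a(z^i)\le Q^{-3}e_a(z)$$
*holds with weight $O(Q^5)$.*

*Proof.* Let $a^{(j)}$ be the integer with digits $\beta_1,\dots,\beta_j$, so that $a^{(0)}=0$ and $a^{(n)}=a$.

For Statement 1, divide the mass equally among the selected exits of each fan. On an edge of stage $j$ carrying mass $\mu$, put

$$(z,z')=\mu(\gamma(a),\gamma(b)),\qquad u^{\beta_j}=\mu\gamma(a^{(j-1)}),\qquad u^{1-\beta_j}=0,$$

and let $\kappa$ be as the fans prescribe. All constraints hold.

For Statement 2, define the *error* of an edge in stage $j$ as $e_{a^{(j-1)}}(u^0+u^1)$, and its *wrong mass* as $m(u^{1-\beta_j})$. Both are nonnegative and are conserved in fans. Let $E_j$ and $W_j$ be their totals over all the edges entering stage $j$. Let $E_j^S$ be the total error over the selected edges entering stage $j$. Finally, put

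$$E_{n+1}=\sum_ie_a(z^i)=e_a(z),\qquad E^S_{n+1}=\sum_{i\in S}e_a(z^i).$$

Consider a generator $\gamma(c)$ of $u^\beta$ at the end of stage $j$. Write $\delta=c-a^{(j-1)}$ and $\eta=\beta-\beta_j$. The generator contributes $\delta^2$ to the error and $\eta^2$ to the wrong mass. After $A_\beta$ is applied, it contributes $(2\delta+\eta)^2$ to the next error. Since $\delta$ is an integer and $\eta\in\{0,\pm1\}$,

$$\max\{\delta^2,\eta^2\}\le(2\delta+\eta)^2\le8\delta^2+2\eta^2.\tag{6}$$

The left inequality gives $E_j\le E_{j+1}$ and $W_j\le E_{j+1}$. Therefore

$$W_j\le e_a(z),\qquad j=1,\dots,n.\tag{7}$$

A fan of type $1-\beta_j$ has at most one selected exit. That exit carries at most the fraction $1/w$ of the wrong mass entering the fan. Hence the selected edges at the end of stage $j$ carry wrong mass at most $W_j/w$. They carry error at most $E^S_j$. The right inequality in (6) now gives

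$$E^S_{j+1}\le8E^S_j+2W_j/w.\tag{8}$$

The entry node forces $E_1^S=0$. By (7) and (8),

$$E^S_{n+1}\le8^ne_a(z)/w=Q^{-3}e_a(z).$$

Each node contributes a bounded number of distinct linear relations to this derivation. Each relation has coefficients $O(Q^2)$ and total multiplier $O(8^n)$. The weight is therefore $O(Q^5)$. ■

### 2.3 Relays

A *relay* is a subtree whose top edge carries a pair $(z,z')$. A relay of order 0 is a lock. A relay of order $\ell\ge1$ is a distributor in which each outlet $i$ has two relays of order $\ell-1$ as children. The outlet connects them in series: the *first* receives $(z^i,z'')$ and the *second* receives $(z'',z'^i)$, for some key vector $z''$ of the same mass.

A relay is *dead* if all its locks are dead. A relay of order $\ell\ge1$ is *live from $a$ to $b$* if there are a selection $S$ for $a$ and *middle keys* $c_i$, $i\in S$, with the following properties.

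- At each $i\in S$, the first relay is live from $a$ to $c_i$, and the second is live from $c_i$ to $b$.
- Both relays at every other outlet are dead.

Mass crossing a relay of order $\ell$ passes through $2^\ell$ locks in succession. The next lemma shows that its error nevertheless grows hardly more than in a single lock. Put $\Lambda\doteq4Q^2$.

**Lemma 3.** *There is an absolute constant $C$ for which the following hold for relays of every order $\ell$.*

1. *A dead relay admits $(z,z')=0$. A relay live from $a$ to $b$ admits $(z,z')=\lambda(\gamma(a),\gamma(b))$ for all $\lambda\in[0,1]$.*
2. *In a dead relay, $m(z)\le2e_a(z)$ for every key $a$, with weight at most $CQ^2$.*
3. *In a relay live from $a$ to $b$, $e_b(z')\le\Lambda e_a(z)$, with weight at most $CQ^9\Lambda^\ell$.*

*Proof.* For $\ell=0$, use the definitions and Lemma 1. Statement 1 then follows by induction from Lemma 2.

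For Statement 2, add the estimates for the first relays of all the outlets and use (5). Each node of the distributor contributes one relation with coefficients $O(Q^2)$, so the weight does not grow with $\ell$.

For Statement 3, the induction hypothesis applied twice gives

$$e_b(z'^i)\le\Lambda^2e_a(z^i),\qquad i\in S.$$

Statement 2 and (3) give

$$e_b(z'^i)\le Q^2m(z^i)\le2Q^2e_a(z^i),\qquad i\notin S.$$

Adding, and using (5), Lemma 2 and $Q\ge8$, we obtain

$$e_b(z')\le(\Lambda^2Q^{-3}+2Q^2)\,e_a(z)=(16Q+2Q^2)\,e_a(z)\le\Lambda e_a(z).$$

The weight on the nodes of the distributor is $O(\Lambda^2Q^5)=O(Q^9)$. On the dead relays it is $O(Q^4)$. The estimate for each smaller live relay was multiplied by at most $\Lambda$. These sets of nodes are disjoint, so the stated bound follows. ■

### 2.4 Hiding the Keys

The only *entry lock* of a relay of order 0 is the lock itself. The entry locks of a larger relay are those of the first relays at all its outlets.

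To *open a relay with $a$* is to make a selection for $a$ and then, recursively, open the first relay at each selected outlet with $a$. To open a lock with $a$ is to declare it live with input key $a$, leaving its output key undecided.

**Lemma 4.** *Suppose $n\ell\le Q/2$, and that fewer than $Q/2$ keys have been tested at each entry lock of a relay of order $\ell$. Then the relay can be opened with some key $a$ in such a way that $a$ has not been tested at any lock that is opened.*

*Proof.* By averaging, some key $a$ has been tested at fewer than half of the entry locks. Define the *density* of an edge as the fraction of the entry locks below it at which $a$ has been tested.

At every fan reached, keep the exits of least density. Keeping one exit does not increase the density. If $w$ exits are kept from a fan of density $\theta$, each has density at most

$$\frac{p\,\theta}{p-w+1}\le\frac{\theta}{1-1/Q}.$$

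This happens $n\ell$ times on the way to a lock, and $(1-1/Q)^{n\ell}\ge\frac12$. Every opened lock thus has density less than one, and hence zero. ■

We can now prove the main result.

**Proposition 5.** *Let $n$ be sufficiently large, and let $h$ be an integer with $1\le h\le2^n/(2n)$. There is a finite family of feasible tree problems with the following properties.*

1. *The problems share one tree, with at most $15hn^2$ levels and $s=13$, and differ only at the leaves.*
2. *Every $\mathcal B_v$ is a projection of a polytope defined by $O(n)$ inequalities.*
3. *Every deterministic method that finds a $2^{-n(3h+12)}$-solution of each problem must, on some problem, use at least $2^h$ rounds or evaluate some leaf at least $2^{n-2}$ times.*

*In particular, for all large $T$, deterministic methods need at least*

$$2^{(T/15)^{1/3}-3}$$

*iterations in the worst case to find $2^{-T}$-solutions of tree problems with at most $T$ levels and $s=13$.*

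*Proof.* Place a relay of order $h$ below a root that requires $z=\gamma(0)$, $z'\in K$ and $m(z')=1$. The family consists of all problems in which this relay is live from $0$ to some $b\in\{0,1\}$. They are feasible by Lemma 3. A distributor has $1+n(14n+1)$ levels, which gives Property 1.

For Property 2 we use reflections, as in [3, 10]. Let $K_j$ be the cone generated by $\gamma(0),\dots,\gamma(2^j-1)$, and put $r=2^{j+1}-1$. Since $\gamma(r-c)-\gamma(c)=(r-2c)(0,1,r)$,

$$K_{j+1}=\{z+t(0,1,r)\mid z=(z_0,z_1,z_2)\in K_j,\ 0\le t\le rz_0-2z_1\}.$$

Thus $K=K_n$ has a description of size $O(n)$. The cone generated by the midpoints in (4) is a linear image of $K\cap\{z_2\le(Q-2)z_1\}$. Every node polytope is built from a bounded number of these cones and linear constraints.

For Property 3, consider a method limited to $2^h-1$ rounds and to fewer than $Q/4$ evaluations per leaf. By Lemma 1 it tests fewer than $Q/2$ keys at each lock. Adding empty rounds if necessary, assume it uses exactly $2^h-1$ rounds.

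Assign *positions* as follows. The top relay occupies positions $1,\dots,2^h$. Within any relay, all the first relays occupy the first half of its positions, and all the second relays occupy the second half. Each lock then has one position.

Before the first round, open the top relay with the key $0$ in any manner. Once the evaluations of round $\tau$ have been submitted, proceed in two steps.

(i) Take each selected outlet whose first relay ends at position $\tau$. Open its second relay as in Lemma 4, counting all tests in rounds $1,\dots,\tau$. Make the key used the middle key of that outlet.

(ii) Answer the evaluations at locks in positions $1,\dots,\tau$ correctly, treating unopened locks as dead. Give dead answers at all later positions.

We check that (ii) is well defined. Locks in position $\tau$ are opened only in round $\tau-1$, or at the start if $\tau=1$. Consider an opened lock in position $\tau<2^h$, and the lowest outlet that has this lock in its first relay. That outlet is selected, and its first relay ends at position $\tau$. The output key of the lock is the middle key of that outlet, which (i) has just fixed.

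The dead answers remain valid as well. A lock opened in round $\tau$ receives an input key that was not tested there in rounds $1,\dots,\tau$, so Lemma 1 applies.

After round $2^h-1$, all selections and middle keys are fixed. The only undecided item is the final key $b$. It occurs only in locks in position $2^h$, all of which have given dead answers. Hence the answers are valid both for $b=0$ and for $b=1$.

Suppose the method's output $x$ is an $\epsilon$-solution of both problems. The root forces $e_0(z)=0$. After rescaling, Lemma 3 therefore gives

$$e_0(z')+e_1(z')\le O(Q^{11}\Lambda^h\epsilon).$$

On the other hand, (3) and the root constraint give $e_0(z')+e_1(z')\ge1-O(Q^4\epsilon)$. Since $\Lambda\le Q^3$, these are incompatible when $\epsilon=Q^{-3h-12}$ and $n$ is large.

For the last assertion, take $h=n=\lfloor(T/15)^{1/3}\rfloor$ and note that $n(3h+12)\le T$. ■

Other choices of $h$ give a trade-off. Suppose a deterministic method evaluates each leaf only polynomially many times in $T$. Taking $n=\Theta(\log T)$ and $h=\lfloor T/(15n^2)\rfloor$ shows that it needs $2^{\Omega(T/\log^2T)}$ rounds to reach accuracy $2^{-T}$.

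## 3. A Lower Bound for Randomized Methods

In Section 2, more than $Q$ live locks share each key of a large relay, so random tests would find it. We now make keys much more numerous than selected outlets. We also arrange that an occasional lucky guess does little harm.

### 3.1 Modified Distributors and Relays

Fix an integer $n\ge1$. In this section $\rho$ tends to infinity, and constants may depend on $n$. Keys have length $d=50n$. We regard a key as $n$ *digits* $a_1,\dots,a_n$ from the alphabet $\Sigma=\{0,\dots,\rho-1\}^{50}$. There are $Q=\rho^{50n}$ keys. Put $\Lambda=4D$, and let $w$ be the power of two in $[2\Lambda^6,4\Lambda^6)$. Then $w=O(\rho^{12})$.

The new distributor has one stage for each pair $(j,\sigma)\in\{1,\dots,n\}\times\Sigma$, in any fixed order. Its internal edges carry $z$, $z'$ and $\kappa$, restricted as before. They also carry key vectors $u_1,\dots,u_n$, of mass at most one, for keys of length 50. The entry node sets all $u_j=0$.

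Stage $(j,\sigma)$ consists of a fan with $w$ exits, each followed by a write node.

- The fan divides $z,z',u_1,\dots,u_n$ additively. Its top node chooses one value $\kappa$, which is passed to all $w$ exits.
- Each write node adds $\kappa\gamma(\sigma)$ to $u_j$ and passes the other key vectors down unchanged.

Below the last write nodes are the outlets. An outlet requires each $u_j$ to equal the part of $z$ consisting of the mass and the coordinates of digit $j$.

A *selection for $a$* keeps all exits of each fan reached in a stage $(j,a_j)$, and one exit of each other fan reached. A *random selection* chooses those single exits uniformly and independently. If the distributor has $B$ outlets, then for every outlet $i$ and every key $a$,

$$\Pr[i\in S\mid a]=w^n/B.\tag{9}$$

A relay of order 0 from $a$ to $b$ is a live lock. A relay of order $\ell\ge1$ from $a$ to $b$ is a distributor, together with a selection $S$ for $a$ and the following structure below *every* outlet. There are three relays of order $\ell-1$, from $c_t$ to $c_t'$ for $t=1,2,3$, where the six keys are particular to the outlet. There are also four locks, called *gates*. At outlets outside $S$ the gates are dead. At outlets in $S$ they are live as follows:

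$$a\to c_1,\qquad(a,c_1')\to c_2,\qquad(a,c_1',c_2')\to c_3,\qquad(a,c_1',c_2',c_3')\to b.\tag{10}$$

A known binary subtree with three levels joins the outlet to these seven children. It carries eight key vectors of equal mass, namely $z^i$, $z'^i$ and one vector for each of the six keys. It copies them to the children in the pattern just described. A gate with several inputs receives their concatenation, with a single mass coordinate. No edge carries more than $8(2d+1)\le808n$ variables.

**Lemma 6.** *A relay of order $\ell$ from $a$ to $b$ admits $(z,z')=\lambda(\gamma(a),\gamma(b))$ for all $\lambda\in[0,1]$. It satisfies $e_b(z')\le\Lambda e_a(z)$ with weight $\rho^{O(\ell+1)}$.*

*Proof.* For the first assertion, send mass only along selected edges. In stage $(j,a_j)$, divide it equally and let $\kappa$ be the mass of each share. In all other stages take $\kappa=0$. Continue below the outlets by induction.

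For the second, consider the quantity $\sum_je_{a_j}(u_j)$ on an edge of the distributor. It is nonnegative, starts at zero, is conserved in fans, and equals $e_a(z^i)$ at outlet $i$. It increases only at the write nodes of stages $(j,\sigma)$ with $\sigma\ne a_j$. In such a stage the $w$ write nodes below a fan add equal amounts, and at most one of them is selected. Hence

$$\sum_{i\in S}e_a(z^i)\le e_a(z)/w.$$

Let $i\in S$ and $\eta=e_a(z^i)$. The error of a concatenation is the sum of the errors of its parts. Apply Lemma 1 and the induction hypothesis alternately. The errors of the vectors for $c_1,c_1',c_2,c_2',c_3,c_3',b$ are then at most $\Lambda\eta,\Lambda^2\eta,\dots,\Lambda^7\eta$, respectively.

If $i\notin S$, the first gate is dead, so $e_b(z'^i)\le Dm(z^i)\le2De_a(z^i)$. Summing over all outlets,

$$e_b(z')\le(\Lambda^7/w+2D)\,e_a(z)\le\Lambda e_a(z).$$

All coefficients and multipliers used in one induction step are $\rho^{O(1)}$, which gives the weight. ■

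### 3.2 Counting Lucky Guesses

**Proposition 7.** *For every integer $n\ge1$ and all sufficiently large $T$, there is a probability distribution on feasible tree problems, with at most $T$ levels and $s=808n$, that has the following property. Any randomized method using fewer than $T^{n/3}$ rounds, and fewer than $T^{n/3}$ evaluations per leaf, finds a $2^{-T}$-solution with probability less than $1/2$.*

*Proof.* Let $\rho=\lfloor T^{1/51}\rfloor$, $r=\rho^{25n}$ and $h=\lceil\log_2r\rceil$. For large $T$ we have $r\ge T^{n/3}$. Place a relay of order $h$, from the zero key to $b$, below a root as in Proposition 5. The tree has $O(\rho^{50}\log^2\rho)\le T$ levels. Choose all other keys independently and uniformly, and make all selections random.

Each relay has two *secrets*. Its *input secret* is its input key together with its selection, if it has one. Its *output secret* is its output key. All secrets are independent. The inputs and the output of every lock belong to secrets, as specified by (10) or by the definition of a relay of order 0.

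By Lemma 1, an evaluation at a lock names at most $2^d$ candidates for each of the lock's input keys. We regard it as one *trial* on each corresponding secret. The trial succeeds if the key is a candidate. For the input secret of a relay of positive order, tried at a gate of outlet $i$, success also requires $i\in S$.

Put $\pi=4r2^dw^n/Q$. The input secret of a relay of positive order undergoes at most $4Br$ trials. By (9), each has prior success probability at most $2^dw^n/(QB)$. Every other secret undergoes at most $3r$ trials, each with prior probability at most $2^d/Q$. Thus each secret $X$ has a number $\nu_X$ such that it undergoes at most $\nu_X$ trials, each with prior probability at most $\pi/\nu_X$. Moreover,

$$\pi w^n=O(\rho^{25n+24n-50n})\to0.\tag{11}$$

We now give the method extra information. The top input secret is disclosed at time zero. In each round, we take two steps.

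(i) Report the outcomes of the trials on undisclosed secrets, one at a time. When a trial succeeds, disclose the secret and call it *guessed*.

(ii) For every live lock whose input secrets are all disclosed at the end of (i), disclose the secret containing its output key.

This information determines valid answers. If a lock has an undisclosed input secret after (i), its dead answer is valid. Otherwise its polytope is known after (ii).

Given the history, each undisclosed secret has its prior distribution conditioned on its own failed trials. Its next trial therefore succeeds with probability at most

$$\frac{\pi/\nu_X}{1-\pi}\le\frac{2\pi}{\nu_X}.$$

Let $J$ be a set of secrets, and condition on the values of all secrets outside $J$. Specify, for each $X\in J$, which of its trials is to succeed. By successive conditioning, this event has probability at most $\prod_{X\in J}2\pi/\nu_X$. Summing over the specifications gives

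$$\Pr[\text{every secret in }J\text{ is guessed}\mid\text{secrets outside }J]\le(2\pi)^{|J|}.\tag{12}$$

Call a relay *spoiled* if one of its two secrets is guessed, or if some selected outlet has at least two spoiled relays. Let $t(\cdot)$ denote the round in which a secret is disclosed, with the value $\infty$ if it never is. We claim that an unspoiled relay of order $\ell$ from $a$ to $b$ satisfies

$$t(b)\ge t(a)+2^\ell.\tag{13}$$

For $\ell=0$ this follows from (ii). For $\ell\ge1$, the key $b$ can be disclosed only through the last gate of a selected outlet. That outlet has two unspoiled relays, say those numbered $j<k$. None of their four secrets is guessed, so (10) gives

$$t(c_j)\ge t(a),\qquad t(c_k)\ge t(c_j'),\qquad t(b)\ge t(c_k').$$

The induction hypothesis for these two relays now gives (13).

It remains to bound the probability that the top relay is spoiled. A *witness* that a relay is spoiled is either one of its two secrets, or an outlet together with witnesses for two of that outlet's relays. A witness holds if its secrets are all guessed and its outlets are all selected. Its outlets belong to distinct relays, whose input secrets are not among its secrets. By (9) and (12), a witness with $j$ secrets and $k$ outlets holds with probability at most $(2\pi)^j(w^n/B)^k$.

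Let $F_\ell$ be the sum of these bounds over all witnesses for a relay of order $\ell$. Then

$$F_0=4\pi,\qquad F_\ell=4\pi+3w^nF_{\ell-1}^2 .$$

By (11) we may assume $48\pi w^n\le1$. Induction then gives $F_\ell\le8\pi$ for every $\ell$.

The method uses fewer than $2^h$ rounds. By (13), the top output key $b$ therefore remains undisclosed with probability at least $1-8\pi$. This key undergoes no trials, so it is then uniform given the history. By Lemma 6 and (3), a given $x$ can be a $2^{-T}$-solution for at most one value of $b$, because $\rho^{O(h)}2^{-T}\to0$. The probability of success is thus at most $8\pi+1/Q<1/2$. ■

## 4. Applications

### 4.1 Multistage Stochastic Programming

A tree problem defines a stochastic linear program with at most $T$ stages. The state at node $v$ is the vector on its upper edge. The decision consists of the vectors on its lower edges, restricted only to the unit cube. The children of a node are equally likely, and the cost at $v$ is the $\ell_1$-distance from $x_v$ to $\mathcal B_v$. Short branches can be padded with nodes of zero cost.

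This program has complete recourse, Lipschitz polyhedral costs and optimal value zero. Every node has probability at least $2^{-T}$. Hence a policy with expected cost at most $4^{-T}$ is a $2^{-T}$-solution of (2).

Minimizing a node's cost plus a known closed convex function $\phi$ with bounded domain amounts to one evaluation: minimize over $\mathcal B_v$ the infimal convolution of $\phi$ with the $\ell_1$-norm. The same holds for a subproblem over an entire scenario, because each scenario contains only one unknown polytope.

The lower bounds therefore apply to progressive hedging [15] with any rule for adapting its penalties. They also apply to nested decomposition [4] with any rule for managing or regularizing its cuts, since a forward and backward pass takes at most $2T$ iterations. In particular, deterministic methods of either kind need $\exp(\Omega(T^{1/3}))$ iterations or passes, in the worst case, to reach an optimality gap of $4^{-T}$ with 13 state variables.

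### 4.2 Block-Tridiagonal Problems

When the tree is a path with $N$ nodes, (2) is a constrained control problem with horizon $N$, and its matrix $M$ is block tridiagonal. In this setting the block size must be allowed to grow.

**Proposition 8.** *No method in the sense of Section 1.2 finds $\epsilon$-solutions of all feasible problems on paths within a number of iterations polynomial in $s$, $\log N$ and $\log(1/\epsilon)$. This holds even for randomized methods required to succeed only with probability $1/2$.*

*Proof.* Take a problem from Proposition 7, and list its nodes $v_1,\dots,v_N$ in depth-first preorder. Then $N<2^T$, and at most $T$ edges join $\{v_1,\dots,v_t\}$ to the remaining nodes.

Form a path whose $t$th edge carries copies of the vectors on those tree edges. Node $t$ of the path imposes $\mathcal B_{v_t}$ on the copies incident to $v_t$, and passes the other copies on unchanged. The block size is at most $808nT$. The new polytope is the product of $\mathcal B_{v_t}$ with a known polytope, so one evaluation at $v_t$ simulates an evaluation at node $t$.

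Given an $\epsilon$-solution on the path, assign to each tree edge its first copy. All copies of that edge lie within $2\epsilon$ of it. The resulting point satisfies $V(x)\le(1+2N)\epsilon$, which is at most $2^{-T}$ when $\epsilon=2^{-2T-1}$.

An iteration bound of degree $k$ would therefore solve the tree problems in $O(T^k)$ iterations. For $n>3k$, this contradicts Proposition 7. ■

## 5. Conclusion

Linear equations coupled along a tree can be solved by one sweep of elimination. For variational inequalities accessed through block subproblems, no deterministic method manages with polynomially many sweeps in the depth and the number of digits, even when the block size is fixed. For randomized methods, the degree of any such polynomial must grow at least linearly with the block size.

These results have definite limits. They do not apply to methods that read the inequalities defining the leaves, such as interior-point methods on the extensive form or the basis-dependent "jump" of [9]. They count evaluations per node, so they do not bound the total work of a method that concentrates many evaluations on a few nodes.

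Three questions remain. The first is the true deterministic complexity for fixed $s$ and accuracy $2^{-T}$. It lies between our bound and the $2^{O(T)}$ iterations of a cutting-plane method applied to $V$. The second is whether randomized methods achieve a polynomial bound for each fixed $s$. The third is whether paths of fixed block size can be solved in a number of iterations polynomial in $\log N$ and $\log(1/\epsilon)$.
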